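# A Direct Analysis of Confident Least Square Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Confident-LSVI is a planning algorithm for large Markov decision processes that queries a simulator only at states it has already seen. Hao et al. [2022] bound its policy optimization error in terms of the inherent Bellman error, using two auxiliary algorithms and three coupled simulators. We give a short proof of this bound that analyzes only the algorithm itself. The key observation is that rescaling the parameter of a truncated linear value function moves its truncation level. This makes the Bellman operator an approximate contraction on the states covered by the coreset, so the usual induction for value iteration can be run on those states alone. The assumptions, algorithm parameters, constants and failure probability are unchanged, apart from one misprint that we show must be corrected. The only concentration result we use is Hoeffding's inequality.

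## 1 Introduction

A planner with *local access* to a simulator can return to any state it has observed, but cannot jump to an unseen one. Confident-LSVI [Hao et al., 2022] works under this protocol. It runs least-square value iteration on a small *coreset* of state-action pairs, and starts again with a larger coreset whenever it meets a poorly covered feature vector. Its analysis faces two difficulties:

- *The last loop is random.* The output comes from the first loop in which all checks pass. Conditioning on this event changes the law of the samples.
- *The regression is only locally accurate.* Its error is small on covered states, while the Bellman operator contracts in the supremum norm over all states. A covered pair that was never queried might lead to uncovered states.

Hao et al. [2022] introduce one auxiliary algorithm for each difficulty, quasi-LSVI and virtual-LSVI, and couple both to the real one.

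In this work, we remove both. The first difficulty is handled by a union bound over the events that a loop finishes *and* its samples are misleading. For the second, let $U_v$ be the greedy value function of a parameter $v$, truncated to $[0,H]$. Then

$$\min\{U_v,\,tH\}=t\,U_{v/t}\qquad\text{for }0<t\le1. \tag{1.1}$$

The excess of $U_v$ over a given level is therefore a combination of two functions whose Bellman backups are nearly linear. If the excess vanishes on the covered states, its expected next value is small on the coreset. By near-linearity, it is then small at every covered pair. This gives the missing contraction property.

## 2 Related Work

**Planning with local access** Yin et al. [2021] introduced the restart scheme, the set of covered features and the virtual algorithm technique, for policy iteration under $Q_\pi$-realizability. Hao et al. [2022] adapted them to value iteration, and theirs is the only earlier analysis of Confident-LSVI that we know. Weisz et al. [2022] analyze another policy iteration method by reasoning about all policies that agree on the covered states, again under $Q_\pi$-realizability.

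**Low inherent Bellman error** Zanette et al. [2020] gave a statistically efficient online algorithm for this setting. Under exact linear Bellman completeness, computationally efficient online algorithms are due to Golowich and Moitra [2024] for a constant number of actions, and to Fan [2026] for any finite number. These results concern other algorithms and an assumption without truncation. The idea closest to ours is that of Golowich and Moitra [2024], who build exploration bonuses from functions whose backups remain linear. We apply this principle to Eq. (1.1), and only within the analysis.

**Additional related works** The remaining ingredients are standard, and we prove the versions we need. The coreset bound is the determinant argument that Yin et al. [2021] and Hao et al. [2022] use, following Russo and Van Roy [2013]. Extrapolation bounds like Lemma 6.2 appear in Lattimore et al. [2020] and Zanette et al. [2020]. Splitting the loss at the last iterate is familiar in approximate dynamic programming [Scherrer et al., 2015]. Charging a policy for leaving a set of known states goes back to Kearns and Singh [2002].

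## 3 Problem Setting

**Infinite-horizon MDP** Consider an MDP $(\mathcal S,\mathcal A,R,P,\gamma)$ with countably many states, finitely many actions, discount $\gamma\in(0,1)$ and initial state $s_0$. A query at $x=(s,a)$ returns a fresh sample of a reward in $[0,1]$ with mean $R(x)$ and a next state with law $P(\cdot|x)$. We write $Pf(x)=\sum_{s'}P(s'|x)f(s')$ and
$$H=1/(1-\gamma),\qquad\text{so that}\qquad 1+\gamma H=H.$$
The value of a policy $\pi$ is $V_\pi$. The optimal values lie in $[0,H]$ and satisfy $Q^*=R+\gamma PV^*$ and $V^*(s)=\max_aQ^*(s,a)$.

**Linear function approximation** We are given features $\phi(x)\in\mathbb R^d$ with $\|\phi(x)\|_2\le1$. Let $\Pi_\gamma$ denote truncation to $[0,H]$. For $w\in\mathbb R^d$, define
$$Q_w(x)=\phi(x)^\top w,\qquad U_w(s)=\Pi_\gamma\max_aQ_w(s,a),\qquad T_w=R+\gamma PU_w.$$
Thus $T_w$ is the Bellman optimality operator applied to $\Pi_\gamma Q_w$. Note that $T_w\ge0$ and $T_0=R$. Eq. (1.1) holds because both sides equal $\max_aQ_v(\cdot,a)$ truncated to $[0,tH]$.

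**Definition 3.1** (Inherent Bellman error, as in Hao et al. [2022]). For a norm bound $b>0$,
$$\mathcal I=\sup_{v\in\mathbb R^d}\ \inf_{\|\theta\|_2\le b}\|Q_\theta-T_v\|_\infty.$$

The infimum is attained by compactness. Hence every $T_v$ belongs to the class
$$\mathcal F=\{f:\ \|f-Q_\theta\|_\infty\le\mathcal I\text{ for some }\|\theta\|_2\le b\},$$
which is convex and closed under negation.

## 4 Algorithm

We recall Confident-LSVI with the threshold $\tau=1$ used in the theorem. For a coreset $\mathcal C\subseteq\mathcal S\times\mathcal A$, let $\Phi$ be the matrix with rows $\phi(x)^\top$, $x\in\mathcal C$. For $y\in\mathbb R^{\mathcal C}$, set
$$\Lambda=\Phi^\top\Phi+\lambda I,\qquad \mathrm{LS}(y)=\operatorname*{argmin}_{w}\ \|\Phi w-y\|_2^2+\lambda\|w\|_2^2.$$
A pair $x$ is *uncertain* if $\phi(x)^\top\Lambda^{-1}\phi(x)>1$. To *check* a state $s$, the algorithm looks for an uncertain pair $(s,a)$. If it finds one, it adds that pair to $\mathcal C$ and restarts from Line 2.

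**Algorithm 1** Confident-LSVI [Hao et al., 2022]

1. Start with $\mathcal C=\emptyset$. For each action $a$ in turn, add $(s_0,a)$ to $\mathcal C$ if it is uncertain.
2. Set $w_0=0$.
3. For $k=1,\dots,K$: query each $x\in\mathcal C$ a total of $m_1$ times, checking every next state. Let $y_k(x)$ be the average of the targets $r+\gamma U_{w_{k-1}}(s')$ over these samples $(r,s')$. Set $w_k=\mathrm{LS}(y_k)$.
4. Let $\pi_K$ be a stationary policy that is greedy for $Q_{w_K}$. Run $m_2$ rollouts of $\pi_K$ from $s_0$, each with $N$ transitions, checking every state.
5. Return $\pi_K$.

Averaging the targets before the regression changes the original objective only by a constant.

A *loop* begins at each visit to Line 2. Within a loop the coreset is fixed, and so is the set of *covered* states
$$\mathcal G=\{s:\ \text{no pair }(s,a)\text{ is uncertain}\}.$$
We always have $s_0\in\mathcal G$. Indeed, a member $x$ of the coreset is not uncertain, because $\Lambda\succeq\phi(x)\phi(x)^\top$, and adding pairs only increases $\Lambda$.

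## 5 Analysis

Write $L=\ln(2+2/\lambda)$ and $C_{\max}=\frac{2e}{e-1}dL$. The latter is the constant of Hao et al. [2022] at $\tau=1$. The following lemma, proved in Appendix A.1, implies that the algorithm terminates.

**Lemma 5.1.** At all times, $n=|\mathcal C|$ satisfies
$$n\ln2\le d\ln\Big(1+\frac n{d\lambda}\Big)\qquad\text{and}\qquad n\le1.6\,d(L+1).$$

**Theorem 5.2** (Policy optimization error). Let $\varepsilon>0$, $\delta\in(0,1)$ and $\lambda=\varepsilon^2/(256b^2H^4)$. Run Algorithm 1 with any positive integers
$$m_1\ge\frac{64H^6}{\varepsilon^2}\Big(\ln\frac1\delta+d\ln\Big(1+\frac{4L}\lambda\Big)\Big),\qquad m_2\ge\frac{32H^2}{\varepsilon^2}\ln\frac1\delta,$$
$$K\ge H\ln\frac{8H^2}\varepsilon,\qquad N\ge H\ln\frac{8H}\varepsilon.$$
Then, with probability at least $1-(K+2)C_{\max}\delta$,
$$V^*(s_0)-V_{\pi_K}(s_0)\le\varepsilon+8\sqrt{dL}\,H^2\mathcal I=\varepsilon+8\sqrt{\ln\Big(2+\frac{512b^2}{\varepsilon^2(1-\gamma)^4}\Big)}\,\frac{\sqrt d\,\mathcal I}{(1-\gamma)^2}. \tag{5.1}$$

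**Remark 5.3.** Theorem 5.2 of Hao et al. [2022] prints $d^2$ in place of $\varepsilon^2$ inside the logarithm. This is a misprint: their Appendix A.5 obtains the logarithm by substituting $\lambda$ into $\ln(2+2/\lambda)$, which gives Eq. (5.1). Appendix B shows that the statement with $d^2$ is false.

**Query cost** Since the algorithm and its parameters are unchanged, so are its costs. The smallest admissible parameters give $\widetilde O(d^3H^7/\varepsilon^2)$ queries.

### 5.1 Comparison to Existing Results

Our argument differs from that of Hao et al. [2022] in three ways.

- *Tools.* We need no auxiliary algorithm, coupling or self-normalized martingale inequality. We also never estimate the returns of the final rollouts.
- *Use of the assumption.* Their Eq. (A.1) applies Definition 3.1 to a virtual Q-function, which is linear only on the covered pairs. The definition concerns globally linear functions, so it does not by itself justify that step. We apply it to linear functions only.
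- *Constants.* Their theorem states the constant $64$ in $m_1$, while their Appendix A.5 uses $1028$. We prove the theorem with $64$.

## 6 Proof of the Main Result

We first fix a reference sequence. Let $v_0=0$, and choose $\|v_k\|_2\le b$ with $\|Q_{v_k}-T_{v_{k-1}}\|_\infty\le\mathcal I$ for $k\ge1$. Then
$$\|U_{v_k}-V^*\|_\infty\le\|Q_{v_k}-Q^*\|_\infty\le\mathcal I+\gamma\|U_{v_{k-1}}-V^*\|_\infty,$$
and therefore
$$\|U_{v_k}-V^*\|_\infty\le H\mathcal I+\gamma^kH. \tag{6.1}$$

Since $U_{v_k}\le b$, letting $k\to\infty$ gives $V^*\le b+H\mathcal I$. So Eq. (5.1) holds for every policy if $\varepsilon\ge b$ or $\varepsilon\ge H$, and we assume from now on that $\varepsilon<\min\{b,H\}$. Then $\lambda<1/256$ and $L>6$, and Lemma 5.1 gives
$$n\le1.9\,dL. \tag{6.2}$$
Each restart enlarges the coreset, so there are at most $1.9\,dL+1\le C_{\max}$ loops.

**Step 1: The last loop** Write $f_{\mathcal C}$ for the vector $(f(x))_{x\in\mathcal C}$. Let $q$ be the probability that a fresh trajectory of $\pi_K$ from $s_0$ leaves $\mathcal G$ within $N$ transitions.

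**Lemma 6.1.** With probability at least $1-(K+2)C_{\max}\delta$, the last loop satisfies

- (a) $\|y_k-(T_{w_{k-1}})_{\mathcal C}\|_2\le\varepsilon/(5H^2)$ for $k=1,\dots,K$;
- (b) $\sum_{x\in\mathcal C}P(\mathcal S\setminus\mathcal G\,|\,x)\le\varepsilon/(64H^3)$;
- (c) $q\le\varepsilon/(32H)$.

Part (a) follows from Hoeffding's inequality. Parts (b) and (c) hold because a likely exit from $\mathcal G$ would have caused a restart. The proof is in Appendix A.2.

We now fix an outcome satisfying (a)–(c) and work in its last loop. Set
$$\kappa=(\sqrt n+1)\mathcal I+\sqrt\lambda\,b,\qquad\eta=\kappa+\frac\varepsilon{5H^2},\qquad\rho=2\kappa+\frac\varepsilon{64H^2}.$$

**Step 2: Contraction on the covered states**

**Lemma 6.2** (Extrapolation). If $f\in\mathcal F$, $y\in\mathbb R^{\mathcal C}$ and $w=\mathrm{LS}(y)$, then $|Q_w-f|\le\kappa+\|y-f_{\mathcal C}\|_2$ on $\mathcal G\times\mathcal A$.

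*Proof.* Take $\|\theta\|_2\le b$ with $\|f-Q_\theta\|_\infty\le\mathcal I$. The least-squares objective $J\ge0$ satisfies $J(\theta)=J(w)+(\theta-w)^\top\Lambda(\theta-w)$. For $x\in\mathcal G\times\mathcal A$, the Cauchy–Schwarz inequality thus gives
$$|Q_w(x)-Q_\theta(x)|\le\sqrt{J(\theta)}\le\|y-f_{\mathcal C}\|_2+\sqrt n\,\mathcal I+\sqrt\lambda\,b.$$
Replacing $Q_\theta(x)$ by $f(x)$ adds at most $\mathcal I$. □

By (a), it follows that
$$|Q_{w_k}-T_{w_{k-1}}|\le\eta\quad\text{on }\mathcal G\times\mathcal A,\qquad k=1,\dots,K. \tag{6.3}$$
The next lemma replaces the virtual algorithm.

**Lemma 6.3** (Local contraction). Let $u,w\in\mathbb R^d$ and $z>0$. If $Q_u-Q_w\le z$ on $\mathcal G\times\mathcal A$, then $T_u-T_w\le\gamma z+\rho$ on $\mathcal G\times\mathcal A$.

*Proof.* Since $T_u-T_w\le\gamma H$, we may assume $t:=z/H<1$. Let $v=u-w$ and $g=U_v-\min\{U_v,z\}$. The maximum over actions is subadditive, and $\Pi_\gamma$ is nondecreasing and subadditive. Hence $U_u-U_w\le U_v\le z+g$ on all of $\mathcal S$, and
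$$T_u-T_w\le\gamma z+\gamma Pg.$$

By Eq. (1.1), $g=U_v-tU_{v/t}$. Therefore
$$\tfrac12\gamma Pg=\tfrac12T_v+\tfrac t2(-T_{v/t})+\tfrac{1-t}2(-T_0)\in\mathcal F.$$
The hypothesis gives $g=0$ on $\mathcal G$, and $0\le g\le H$ everywhere. So (b) implies $\|(\gamma Pg)_{\mathcal C}\|_2\le\varepsilon/(64H^2)$. Apply Lemma 6.2 with $f=\frac12\gamma Pg$ and $y=0$. As $\mathrm{LS}(0)=0$, this yields $\gamma Pg\le\rho$ on $\mathcal G\times\mathcal A$. □

**Step 3: Error propagation**

**Lemma 6.4.** Let $\alpha\ge0$ and $u_0=0$. Suppose that $Q_{u_k}\le T_{u_{k-1}}+\alpha$ on $\mathcal G\times\mathcal A$ for $k=1,\dots,K$. Then $U_{u_K}\le U_{w_K}+H(\alpha+\eta+\rho)$ on $\mathcal G$.

*Proof.* Let $z=H(\alpha+\eta+\rho)$. It suffices to show that $Q_{u_k}-Q_{w_k}\le z$ on $\mathcal G\times\mathcal A$ for all $k\le K$. This holds for $k=0$. If it holds for $k-1$, then Eq. (6.3) and Lemma 6.3 give
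$$Q_{u_k}-Q_{w_k}\le\alpha+\eta+T_{u_{k-1}}-T_{w_{k-1}}\le\alpha+\eta+\rho+\gamma z=z.\qquad\square$$

We use this lemma twice. First take $u_k=v_k$ and $\alpha=\mathcal I$. Together with Eq. (6.1), this gives
$$V^*(s_0)\le U_{w_K}(s_0)+H(2\mathcal I+\eta+\rho)+\gamma^KH. \tag{6.4}$$
Next take $u_k=w_{k-1}$ for $k\ge1$, and $\alpha=\eta$. The hypothesis holds for $k=1$ because $Q_{w_0}=0\le T_0$, and for $k\ge2$ by Eq. (6.3). Hence
$$U_{w_{K-1}}\le U_{w_K}+H(2\eta+\rho)\quad\text{on }\mathcal G. \tag{6.5}$$

**Step 4: Value of the output policy** Let $W=U_{w_K}$ on $\mathcal G$ and $W=H$ elsewhere. With $W$ in place of $U_{w_K}$, Eq. (6.5) holds on all of $\mathcal S$. For $s\in\mathcal G$ and a greedy action $a$, we have $W(s)\le\max\{Q_{w_K}(s,a),0\}$. So Eq. (6.3) gives
$$W(s)\le T_{w_{K-1}}(s,a)+\eta\le R(s,a)+\gamma PW(s,a)+\eta+\gamma H(2\eta+\rho).$$

Follow $\pi_K$ from $s_0$, and let $\sigma$ be the smaller of $N$ and the first time the state is outside $\mathcal G$. Apply the last inequality at each time $j<\sigma$, multiply by $\gamma^j$, sum and take expectations. The terms in $W$ telescope. Since rewards are nonnegative and $\mathbb E[\gamma^\sigma W(s_\sigma)]\le H(\gamma^N+q)$, we obtain
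$$U_{w_K}(s_0)\le V_{\pi_K}(s_0)+H\eta+\gamma H^2(2\eta+\rho)+H(\gamma^N+q). \tag{6.6}$$

Adding Eqs. (6.4) and (6.6) and using $1+\gamma H=H$,
$$V^*(s_0)-V_{\pi_K}(s_0)\le H^2(2\eta+\rho)+2H\mathcal I+H(\gamma^K+\gamma^N+q).$$
We have $4H^2\sqrt\lambda\,b=\varepsilon/4$. Since $\gamma\le e^{-1/H}$, both $H\gamma^K$ and $H\gamma^N$ are at most $\varepsilon/8$. With (c), the right-hand side is at most
$$\Big(\frac14+\frac25+\frac1{64}+\frac18+\frac18+\frac1{32}\Big)\varepsilon+(4\sqrt n+6)H^2\mathcal I.$$
The first coefficient is less than $1$. By Eq. (6.2) and $dL>6$,
$$4\sqrt n+6\le(4\sqrt{1.9}+\sqrt6)\sqrt{dL}<8\sqrt{dL}.$$
This proves Theorem 5.2. □

## 7 Discussion

Once the Bellman operator is known to contract approximately on the covered states, Confident-LSVI can be analyzed like ordinary approximate value iteration. Lemma 6.3 uses two features of the definition of $\mathcal I$ in Hao et al. [2022]: it includes the truncation, and its supremum ranges over all $v\in\mathbb R^d$. Our argument does not decide whether the same algorithm succeeds when only untruncated linear functions are assumed to have nearly linear backups.

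## A Proofs

### A.1 Proof of Lemma 5.1

Adding an uncertain pair $x$ multiplies $\det\Lambda$ by $1+\phi(x)^\top\Lambda^{-1}\phi(x)>2$. By the AM–GM inequality,
$$2^n\lambda^d\le\det\Lambda\le(\operatorname{tr}\Lambda/d)^d\le(\lambda+n/d)^d,$$
which is the first claim.

For the second, we may assume $r:=n/d\ge1$. Then $2^r\le r(1+1/\lambda)=(r/2)e^L$. The tangent bound $\ln y\le1+y/e^2$ gives $r\ln2\le L+1+r/(2e^2)$. The claim follows because $\ln2-1/(2e^2)>5/8$. □

### A.2 Proof of Lemma 6.1

Condition on the history at the start of a loop, which fixes $\mathcal C$ and $\mathcal G$. For each of the $K+2$ inequalities, we show that the probability that this loop finishes and the inequality fails is at most $\delta$. A union bound over the inequalities and the at most $C_{\max}$ loops then proves the lemma.

*Part (a).* Condition further on the history at the start of iteration $k$, if it is reached. We may draw all $nm_1$ samples of this iteration in advance, leaving some unread if a check fails. The targets at $x$ lie in $[0,H]$ and have mean $T_{w_{k-1}}(x)$. The errors $\xi_x=y_k(x)-T_{w_{k-1}}(x)$ are independent, and Hoeffding's inequality [Hoeffding, 1963] states that
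$$\mathbb P(|\xi_x|>t)\le2\exp(-2m_1t^2/H^2)\qquad\text{for all }t>0.$$
Integrating this tail gives $\mathbb E\exp(m_1\xi_x^2/H^2)\le1+\int_1^\infty2z^{-2}\,dz=3$.

By Lemma 5.1 and Eq. (6.2), $n\ln2\le d\ln(1+4L/\lambda)$. Hence $m_1\varepsilon^2/(25H^6)\ge2\ln(2^n/\delta)$, and Markov's inequality gives
$$\mathbb P\Big(\|\xi\|_2>\frac\varepsilon{5H^2}\Big)\le3^n\exp\Big(-\frac{m_1\varepsilon^2}{25H^6}\Big)\le3^n4^{-n}\delta^2\le\delta.$$

*Part (b).* Let $p_x=P(\mathcal S\setminus\mathcal G\,|\,x)$. If (b) fails, then $\varepsilon<H$ implies $\sum_xp_x>\ln(1/\delta)/m_1$. The first iteration then passes its checks with probability
$$\prod_{x\in\mathcal C}(1-p_x)^{m_1}\le\exp\Big(-m_1\sum_{x\in\mathcal C}p_x\Big)\le\delta.$$

*Part (c).* Condition on the history at the start of the rollouts, if they are reached. This fixes $\pi_K$ and $q$. If (c) fails, then $\varepsilon<H$ implies $q>\ln(1/\delta)/m_2$. The rollouts then pass their checks with probability $(1-q)^{m_2}\le\delta$. □

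## B The Misprint in the Logarithm

This appendix supports Remark 5.3 and is not used in the proof of Theorem 5.2.

Take $d=3$, $b=1$, $\gamma=1/2$, $c=1/200$, $M=c^{-2}+4$ and $\varepsilon=2^{-M}$. Let $z_i=2^{i-M-1}$. Every action at $s_0$ leads to an absorbing state with zero features and zero rewards. Line 1 scans the actions in the following order.

| Action | Feature at $s_0$ | Deterministic reward |
|---|---|---|
| $a_0$ | $(0,0,1)$ | $c$ |
| $a_i$, $1\le i\le M$ | $(c,z_i,0)$ | $0$ |
| $a_{M+1}$ | $(1,0,0)$ | $1$ |

Here $T_v=R$ for all $v$, and $\theta=(1,0,0)$ shows that $\mathcal I\le c$.

Line 1 adds $a_0$, since $\lambda<1$. It also adds each $a_i$ with $1\le i\le M$. Indeed $\lambda\le z_1^2/3$, so by the Cauchy–Schwarz inequality in the second coordinate,
$$\phi^\top\Lambda^{-1}\phi\ge\frac{z_i^2}{\lambda+\sum_{1\le j<i}z_j^2}\ge\frac32.$$
It does not add $a_{M+1}$. Since $\sum_iz_i\le1$ and $\sum_iz_i^2\ge1/4$, the Schur complement formula gives
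$$\frac1{(\Lambda^{-1})_{11}}=\lambda+c^2\Big(M-\frac{(\sum_iz_i)^2}{\lambda+\sum_iz_i^2}\Big)\ge c^2(M-4)=1.$$

No later check fails, and $w_k=(0,0,c/(1+\lambda))$ for all $k\ge1$. The output policy therefore plays $a_0$, and its error is $1-c=0.995$ with probability one. The bound with $d^2$ in the logarithm is at most
$$\varepsilon+32c\sqrt{3\ln(2+8192/9)}<0.73.$$
That version of the statement thus fails for every $\delta<1/((K+2)C_{\max})$.
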